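\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\lev}{lev}

\title{Subspace Clustering on Data Compressed to the Intrinsic Dimension:\\ A Spectral Johnson--Lindenstrauss Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subspace clustering divides $N$ points into $k$ groups, each close to a subspace of dimension $r$. We ask how many random linear measurements per point this takes when nothing is assumed about the data. We prove that a Gaussian projection to $p=O((r+\log k)/\eps^2)$ dimensions preserves the least-squares cost of every partition, up to a factor $1\pm\eps$ in the cost and a factor $1\pm\eps$ in the dimensions of the fitted subspaces. The bound is additive in $r$ and $\log k$, is free of $N$, and is optimal in $r$, $k$ and $\eps$. Some tolerance on the dimension is necessary: without it, every decoder needs $\Omega(r\log k)$ measurements. The result follows from a new embedding theorem. The projection preserves the spectrum of every matrix of effective dimension at most $r$ whose columns come from a union of $k$ subspaces, although it may fail to be injective on the span of those columns.
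\end{abstract}

\section{Introduction}

Motion trajectories, face images and rating profiles are often modeled as points near a union of low-dimensional subspaces, and subspace clustering is the task of sorting the points by subspace. Some algorithms, such as sparse subspace clustering (SSC, \cite{ssc}), build a similarity graph. Others, such as K-plane and Q-flat \cite{kplane,qflat}, work directly with the objective
\begin{equation}\label{eq:objective}
\min_{S_1,\dots,S_k}\ \sum_{\ell=1}^k\ \min_{\dim U_\ell\le r}\ \sum_{i\in S_\ell}\mathrm{dist}(x_i,U_\ell)^2 ,
\end{equation}
where $S_1,\dots,S_k$ partition the data $x_1,\dots,x_N\in\R^d$.

For reasons of measurement, computation or privacy, one often sees only the compressed points $\Psi x_i\in\R^p$. Wang, Wang and Singh \cite{wws} asked how small $p$ can be. They proved that Lasso SSC survives compression under a geometric separation condition, which for randomly sampled points gives $p$ of order $r^{9/2}\log(kN)$. They compared this with the roughly $kr$ dimensions needed to embed all subspaces jointly, noted the lower bound $\Omega(r)$, and conjectured that order $r\log N$ is enough for Lasso SSC. The model-free setting lay outside their analysis.

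We answer the underlying question for the objective \eqref{eq:objective} on arbitrary data. If the fitted subspaces may have dimension $\lceil1.01r\rceil$ in place of $r$, the number of measurements needed is
\[
p=\Theta(r+\log k).
\]
In particular, for as many as $e^{r}$ clusters, the data can be compressed to a constant multiple of the dimension of a single cluster. We prove the following.
\begin{itemize}
\item \textbf{Spectra are preserved.} At $p=O((r+\log k)/\eps^2)$, truncated sums of squared singular values are preserved for all collections of points on or near $k$ subspaces that have effective dimension at most $r$. A collection may mix all $k$ subspaces and have any condition number (Theorems \ref{thm:noiseless} and \ref{thm:noisy}).
\item \textbf{All clusterings are preserved.} At the same $p$, the cost of every partition of an arbitrary data set is preserved within relative error $\eps$ in cost and in dimension (Theorem \ref{thm:main}). Approximation guarantees therefore transfer from the compressed data to the original data (Corollary \ref{cor:utility}).
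\item \textbf{Nothing better is possible.} No oblivious linear map achieves this with fewer dimensions, up to a constant. For any decoder, finding one good partition needs $\Omega(r+\log k)$ measurements, and $\Omega(r\log k)$ if the dimension is held at exactly $r$ (Propositions \ref{prop:tight} and \ref{prop:decoder}).
\end{itemize}
These results concern what compression preserves. They do not make the NP-hard problem \eqref{eq:objective} tractable, and they make no claim about the conjecture on Lasso SSC itself.

\subsection{Problem setup and notations}

\paragraph{Notations}
We write $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms, and $A_S$ for the columns of $A$ indexed by $S$. The singular values $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ are padded with zeros. For real $t\ge0$ and $\lambda>0$, put
\[
R_t(A)=\int_t^\infty\sigma_{\lceil u\rceil}^2(A)\,du,\qquad
R_t^\lambda(A)=\int_t^\infty\min\{\sigma_{\lceil u\rceil}^2(A),\lambda\}\,du .
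\]
For integer $t$, $R_t(A)=\sum_{i>t}\sigma_i^2(A)$ is the squared error of the best $t$-dimensional subspace. Between integers it is interpolated linearly. The \emph{effective dimension} at scale $\lambda$ is
\[
\dim_\lambda(A)=R_0^\lambda(A)/\lambda=\sum_i\min\{\sigma_i^2(A)/\lambda,1\}\le\rank A .
\]
The letters $C,c$ denote positive absolute constants that may change from line to line, and $\ii=\sqrt{-1}$. Throughout, $k,r$ are positive integers and $\eps,\delta\in(0,1)$.

\paragraph{Models}
In the \emph{deterministic model} the data matrix is $X=Y+Z\in\R^{d\times N}$. The columns of $Y$ lie in the union of fixed subspaces $U_1,\dots,U_k$ of dimension at most $r$, and $Z$ is any fixed matrix. We assume no separation, normalization or noise bound. In the \emph{agnostic model}, $X$ is any fixed matrix.

\paragraph{Methods}
Except in the impossibility results, $\Psi\in\R^{p\times d}$ has independent $\mathcal N(0,1/p)$ entries. We write $D=\Psi^\top\Psi-I$. Clustering is carried out on $\Psi X$ without further processing.

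\paragraph{Evaluation measures}
For a partition $\cS=(S_1,\dots,S_k)$ of $[N]$, with empty parts allowed, and a vector of dimensions $\mathbf t\in[0,\infty)^k$, let
\[
\cost_{\mathbf t}(X,\cS)=\sum_{\ell=1}^kR_{t_\ell}(X_{S_\ell}).
\]
A scalar subscript means that all $t_\ell$ are equal. The value of \eqref{eq:objective} is $\OPT_r(X)=\min_\cS\cost_r(X,\cS)$.

\subsection{Related Work}

For points sampled uniformly from subspaces of small affinity, Heckel, Tschannen and B\"olcskei \cite{htb} showed that three graph-based algorithms make no false connections at $p$ of order $r\log^2N$. Pairwise distances between $k$ subspaces are preserved at $p$ of order $r+\log k$ \cite{llg}. Pairwise statements do not control a candidate cluster that takes points from many subspaces.

For arbitrary data, \eqref{eq:objective} is known as projective clustering. Aldroubi et al.\ \cite{aacm} obtained guarantees with additive error. Kerber and Raghvendra \cite{kr} preserved all costs with $p=O(r^2\eps^{-3}\log(r/\eps)\log N)$, and the sketches of Cohen et al.\ \cite{cemmp} do so with $p=O(kr/\eps^2)$. For $k$-means and $k$-median, Makarychev, Makarychev and Razenshteyn \cite{mmr} reached $O(\eps^{-2}\log(k/\eps))$. Charikar and Waingarten \cite{cw} treated one subspace and $k$ lines. Their coreset method does not cover several subspaces of higher dimension. These results keep the dimension exactly $r$, and several allow other powers of the distance. By Proposition \ref{prop:decoder}, a multiplicative guarantee at dimension exactly $r$ is impossible with $p=O(r+\log k)$.

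The closest precedent for an additive bound is due to Magen and Zouzias \cite{mz}. They showed that $O(r/\eps+\eps^{-2}\log N)$ dimensions preserve the normalized volumes of all subsets of at most $r$ out of $N$ points. We control spectra, for subsets of any size, with no dependence on $N$. In our regime volumes themselves can collapse to zero.

Our proof combines several known ideas. Bounding the maximum of a polynomial through a high power and a dimension count follows Barvinok \cite{barvinok}. Concentration of spectral statistics is used as in Guionnet and Zeitouni \cite{gz}. The link between determinantal processes and ridge leverage scores is surveyed in \cite{dm}. Moving a cheap set of points onto an optimal solution is a device from \cite{mmr}. The decoder lower bounds use the information-theoretic argument that is standard in sparse recovery.

\section{Dimension reduction methods}\label{sec:methods}

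\paragraph{Subspace embeddings}
The analysis in \cite{wws} requires $\Psi$ to be nearly isometric on each $U_\ell+U_{\ell'}$. A candidate cluster can involve many subspaces, and this requirement cannot be extended to them. Suppose $U_1,\dots,U_m$ are independent, have dimension $r$, and $mr>p$. Then $\ker\Psi$ meets their sum, so some linearly independent points, at most one from each subspace, have dependent images. For $p=O(r)$ this happens with $m=O(1)$.

\paragraph{Determinantal embeddings}
We therefore let some directions be distorted and bound how many there are. For a subspace $W$, let $D_W$ be the matrix of the quadratic form $D$ in an orthonormal basis of $W$. Its eigenvalues $\xi_a$ satisfy
\[
|\det(I+\ii D_W/\eps)|^2=\prod_a(1+\xi_a^2/\eps^2).
\]
Each direction stretched or shrunk by more than $\eps$ contributes a factor of at least $2$, and no factor is below $1$.

Assume that $1/\eps\ge8$ is a power of two, and let $H\ge1$ be an integer. A \emph{test} is a pair $(\zeta,s)$ of one of two forms:
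\[
\zeta=\frac{\ii}{s\eps}\ \text{ with } s\in\{1,2,4,\dots,1/\eps\},
\qquad\text{or}\qquad
\zeta=\frac{\ii\pm1}{\eps}\ \text{ with } s=1 .
\]
Let $(V_h)_{h\in\cH}$ be a finite family of subspaces and $\mu$ a probability vector on $\cH$. For $\mathbf h\in\cH^j$, put $\mu(\mathbf h)=\prod_a\mu(h_a)$ and
\[
M_\zeta(\mathbf h)=\sup_W|\det(I+\zeta D_W)|,\qquad
B_s(j)=e^{js^{-3/2}}\Big(1+\frac{j}{100s^2H}\Big)^j .
\]
Here $W$ ranges over the spans of linearly independent vectors $v_1\in V_{h_1},\dots,v_j\in V_{h_j}$. An empty supremum is $0$.

\begin{defn}[Determinantal embedding]
The map $\Psi$ is an $(\eps,H)$-determinantal embedding of $(V_h,\mu)$ if, for every test $(\zeta,s)$ and every $j\ge1$,
\begin{equation}\label{eq:detemb}
\sum_{\mathbf h\in\cH^j}\mu(\mathbf h)\,\big(M_\zeta(\mathbf h)-B_s(j)\big)_+\le B_s(j)\,e^{-10Hj\sqrt s}.
\end{equation}
\end{defn}

\paragraph{Random Gaussian projection}
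The following proposition is proved in Appendix \ref{app:det}.

\begin{prop}\label{prop:gauss}
If $\dim V_h\le H$ for all $h$ and $p\ge CH/\eps^2$, then $\Psi$ is an $(\eps,H)$-determinantal embedding of $(V_h,\mu)$ with probability at least $1-e^{-H}$.
\end{prop}

\section{Main results}

We begin with points that lie exactly on the subspaces, then add noise, and then drop the model. All three theorems assume that, for a sufficiently large absolute constant $C$,
\begin{equation}\label{eq:p}
p\ \ge\ C\,\frac{r+\log(k/\delta)}{\eps^2}.
\end{equation}

\subsection{Deterministic model: the noiseless case}

\begin{thm}[Spectral embedding of a union of subspaces]\label{thm:noiseless}
Let $U_1,\dots,U_k$ have dimension at most $r$, and assume \eqref{eq:p}. With probability at least $1-\delta$ the following holds. For every matrix $A$ whose columns lie in $U_1\cup\dots\cup U_k$, and all $\lambda,n>0$ with $\dim_\lambda(A)\le n\le r$,
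\begin{equation}\label{eq:spectral}
\big|R_t^\lambda(\Psi A)-R_t^\lambda(A)\big|\le\eps\lambda(n+t)\qquad\text{for all }t\ge0 .
\end{equation}
\end{thm}

The number of columns, their lengths and their directions may all be chosen after seeing $\Psi$. For a single column the theorem says that $\Psi$ embeds each $U_\ell$, which already requires \eqref{eq:p}. The extension to all matrices costs only a constant factor.

If $\rank A\le r$, we may take $t=0$ and $n=\dim_\lambda(A)$ for every $\lambda$. Nonnegative combinations over $\lambda$ then give
\[
\sum_if\big(\sigma_i^2(\Psi A)\big)\in(1\pm\eps)\sum_if\big(\sigma_i^2(A)\big)
\]
for every concave nondecreasing $f$ with $f(0)=0$. This covers the nuclear norm, $\log\det(I+A^\top A)$ and the rank. Taking the $U_\ell$ to be $N$ lines, these quantities are preserved for all $r$-point subsets of $N$ points at $p=O((r+\log N)/\eps^2)$. A restricted isometry on such subsets needs order $r\log(N/r)$ dimensions.

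\subsection{Deterministic model: the noisy case}

\begin{thm}[Spectral embedding under arbitrary noise]\label{thm:noisy}
Let $X=Y+Z$ follow the deterministic model, and assume \eqref{eq:p}. With probability at least $1-\delta$, inequality \eqref{eq:spectral} holds for $A=X_S$, for every $S\subseteq[N]$ and all $\lambda,n>0$ such that
\begin{equation}\label{eq:noisecond}
\dim_\lambda(X_S)+\frac{\|Z\|_F^2}{k\lambda}\le n\le r .
\end{equation}
\end{thm}

Since $p$ does not grow with $N$, many individual noise vectors may be badly distorted, and $S$ may be chosen to contain them. Even so, each subset is charged for only a $1/k$ share of the total noise. This allows us to sum over $k$ clusters.

\subsection{Agnostic model}

\begin{thm}[Subspace clustering at the intrinsic dimension]\label{thm:main}
Let $X\in\R^{d\times N}$ be arbitrary, and assume \eqref{eq:p}. With probability at least $1-\delta$, every partition $\cS$ into $k$ parts and every $\mathbf r\in\{0,1,\dots,r\}^k$ satisfy
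\begin{equation}\label{eq:main}
(1-\eps)\cost_{(1+\eps)\mathbf r}(X,\cS)\ \le\ \cost_{\mathbf r}(\Psi X,\cS)\ \le\ (1+\eps)\cost_{(1-\eps)\mathbf r}(X,\cS).
\end{equation}
\end{thm}

Each partition has a curve that plots residual error against fitted dimension. The theorem says that compression moves this curve by at most a factor $1\pm\eps$ along each axis. There is no additive error, so the statement is informative however small the residual is relative to the data.

\section{Application to clustering from compressed measurements}

\subsection{Utility claims}

\begin{cor}\label{cor:utility}
Let $X$ be arbitrary, and assume \eqref{eq:p}. With probability at least $1-2\delta$, for all $\alpha\ge1$, every partition $\widehat\cS$ with $\cost_r(\Psi X,\widehat\cS)\le\alpha\OPT_r(\Psi X)$ satisfies
\[
\cost_{(1+\eps)r}(X,\widehat\cS)\le\alpha\,\frac{1+\eps}{1-\eps}\,\OPT_r(X).
\]
\end{cor}

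One thus solves the unmodified problem on the compressed data, by any method, with no knowledge of $\Psi$. The $k$ clusters found are fitted in the original space by subspaces of dimension $\lceil(1+\eps)r\rceil$, with almost the same approximation factor. The proof also applies when both optima are restricted to a fixed family of partitions, such as the balanced ones.

\subsection{Impossibility results}

In this subsection $\Psi\in\R^{p\times d}$ has any distribution that is independent of the data. We first show that \eqref{eq:p} has the right dependence on $r$, $k$ and $\eps$.

\begin{prop}\label{prop:tight}
Let $k\ge2$, $2\le r\le d$ and $\eps<1/3$. Suppose that for every $X$ the conclusion of Theorem \ref{thm:main} holds with probability at least $3/4$. Then $p\ge c\min\{d,(r+\log k)/\eps^2\}$.
\end{prop}

One might hope to do better by asking for only one good partition and allowing another method to find it. A \emph{decoder} is any possibly randomized map from $(\Psi,\Psi X)$ to a partition $\widehat\cS$ into $k$ parts.

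\begin{prop}\label{prop:decoder}
Let $k\ge3$ and $d\ge Ckr$. Suppose a decoder meets the stated guarantee with probability at least $3/4$ for every $X$.
\begin{enumerate}
\item[(i)] If the guarantee is $\cost_{2r}(X,\widehat\cS)\le2\OPT_r(X)$, then $p\ge c(r+\log k)$.
\item[(ii)] If the guarantee is $\cost_{r}(X,\widehat\cS)\le2\OPT_r(X)$, then $p\ge c\,r\log k$.
\end{enumerate}
\end{prop}

Part (i) matches Corollary \ref{cor:utility} for fixed $\eps$. Part (ii) shows that the tolerance on the dimension cannot be removed.

\section{Proofs}

For Theorems \ref{thm:noiseless} and \ref{thm:noisy} it suffices to prove \eqref{eq:spectral} with $C\eps$ in place of $\eps$, assuming that $1/\eps\ge8$ is a power of two. The random events used below are unaffected by rescaling the data, so we take $\lambda=1$. The standard facts (B1)--(B6) are stated in Appendix \ref{app:facts}.

For a matrix $A$ with columns $a_i$ and Gram matrix $G=A^\top A$, define
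\[
K=G(I+G)^{-1},\qquad \lev_i(A)=K_{ii}=a_i^\top(I+AA^\top)^{-1}a_i,
\]
\[
E(A)=(I+G)^{-1/2}A^\top DA\,(I+G)^{-1/2}.
\]
Then $\sum_i\lev_i(A)=\tr K\le\dim_1(A)$. We measure $E(A)$ with the Huber function, given by $\phi(x)=x^2/\eps$ for $|x|\le\eps$ and $\phi(x)=2|x|-\eps$ otherwise. It is even and convex, and
\begin{equation}\label{eq:huber}
\begin{gathered}
\phi(2x)\le4\phi(x),\qquad \phi(x)\le x^2/\eps,\qquad x^2\le\phi(x)\ \text{ if }|x|\le1,\\
a|x|\le\phi(x)+\eps a^2\ \text{ if }0\le a\le1 .
\end{gathered}
\end{equation}
Call a symmetric matrix \emph{$(\kappa,b)$-small} if it is a sum $E_0+E_1$ of symmetric matrices with
\[
\|E_0\|\le\kappa,\qquad \tr\phi(E_0)+|\tr E_0|+\rank E_1\le b .
\]

\subsection{Proof of Theorem \ref{thm:noiseless}}

The first lemma passes from spans of a few points to matrices with any number of columns.

\begin{lem}[From determinants to relative distortion]\label{lem:small}
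Let $\Psi$ be an $(\eps,H)$-determinantal embedding of $(V_h,\mu)$. Let $A$ have columns $a_i\in V_{h(i)}$. Suppose that $0<n\le H$ and
\begin{equation}\label{eq:load}
\sum_i\lev_i(A)\le n,\qquad \sum_{i:\,h(i)=h}\lev_i(A)\le ne^H\mu(h)\quad\text{for all }h .
\end{equation}
Then $E(A)$ is $(1/8,C\eps n)$-small.
\end{lem}

\begin{proof}
Write $E=E(A)$ and fix a test $(\zeta,s)$. For a set $T$ of columns, let $W_T$ be their span and put $\pi(T)=\det(A_T^\top A_T)/\det(I+G)$. Expansion in principal minors gives
\begin{equation}\label{eq:average}
\det(I+\zeta E)=\frac{\sum_T\det\big(A_T^\top(I+\zeta D)A_T\big)}{\det(I+G)}=\sum_T\pi(T)\det(I+\zeta D_{W_T}).
\end{equation}
Sets of dependent columns contribute zero to both sums. With $B_s(0)=1$, it follows that
\[
|\det(I+\zeta E)|\le\sum_T\pi(T)B_s(|T|)+\sum_{T\neq\emptyset}\pi(T)\big(M_\zeta(h(T))-B_s(|T|)\big)_+ ,
\]
where $h(T)$ lists the indices $h(i)$, $i\in T$, in any order. We bound this in three parts, using (B4) and the estimate
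\begin{equation}\label{eq:Bj}
\frac{B_s(j)}{j!}\le\Big(e^2\Big(\frac1j+\frac1{100H}\Big)\Big)^j\le8^j\qquad(j\ge1).
\end{equation}
Put $\beta=s^{-3/2}\le1$.

For $j\le100H\sqrt s$ we have $B_s(j)\le e^{2\beta j}$. Sets of these sizes contribute at most $\exp((e^{2\beta}-1)n)\le e^{7\beta n}$ to the first sum.

Sets of size $j$ have total probability at most $n^j/j!$. For $j>100H\sqrt s$, their contribution to the first sum is at most $(n/2H)^j\le n2^{-j}$ by \eqref{eq:Bj}. These terms add up to at most $\beta n$.

In the second sum, use $\pi(T)\le\prod_{i\in T}\lev_i(A)$, pass to ordered tuples, and group the columns by $h(i)$. By \eqref{eq:load}, \eqref{eq:detemb} and \eqref{eq:Bj}, the sum is at most
\[
\sum_{j\ge1}\frac{(ne^H)^j}{j!}B_s(j)e^{-10Hj\sqrt s}\le\sum_{j\ge1}\big(8ne^{-9H\sqrt s}\big)^j\le16ne^{-9\sqrt s}\le\beta n .
\]
Altogether,
\begin{equation}\label{eq:logdet}
\log|\det(I+\zeta E)|\le9ns^{-3/2}.
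\end{equation}

Let $\xi_a$ be the eigenvalues of $E$. The tests $\zeta=\ii/(s\eps)$ give $\sum_a\log(1+\xi_a^2/(s\eps)^2)\le18ns^{-3/2}$. Hence
\[
\#\{a:|\xi_a|>s\eps\}\le Cns^{-3/2},\qquad \sum_{|\xi_a|\le\eps}\xi_a^2\le C\eps^2n .
\]
Taking $s=1/(8\eps)$ shows that at most $C\eps n$ eigenvalues exceed $1/8$ in absolute value. Summing over dyadic $s$ gives
\[
\sum_{\eps<|\xi_a|\le1/8}|\xi_a|\le\sum_s2s\eps\cdot Cns^{-3/2}\le C\eps n .
\]
The two remaining tests give $\sum_a\log(1\pm2x_a+2x_a^2)\le18n$, where $x_a=\xi_a/\eps$. A summand is nonnegative if $|x_a|>1$, and is at least $\pm2x_a-Cx_a^2$ otherwise. Therefore $|\sum_{|\xi_a|\le\eps}\xi_a|\le C\eps n$. Now take $E_0$ to be the spectral part of $E$ with eigenvalues in $[-1/8,1/8]$.
\end{proof}

\begin{lem}[From relative distortion to spectra]\label{lem:spectra}
If $\dim_1(A)\le n$ and $E(A)$ is $(1/2,b)$-small, then for all $t\ge0$,
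\[
|R_t^1(\Psi A)-R_t^1(A)|\le C(b+\eps n+\eps t).
\]
\end{lem}

\begin{proof}
By linear interpolation we may assume that $t$ is an integer. Let $\widetilde G=A^\top\Psi^\top\Psi A$, and define $G^\circ$ by
\[
I+G^\circ=(I+G)^{1/2}(I+E_0)(I+G)^{1/2}\succeq I/2 .
\]
Let $\gamma_i,\tilde\gamma_i,\gamma_i^\circ$ be the eigenvalues of $G,\widetilde G,G^\circ$ in decreasing order, and let $f(x)=\min\{x,1\}$. The matrix $\widetilde G-G^\circ$ has rank at most $b$. By (B2), the numbers of eigenvalues of $\widetilde G$ and $G^\circ$ above any level differ by at most $b$. Integrating over levels in $[-1/2,1]$ gives
\begin{equation}\label{eq:rankstep}
\sum_i|f(\tilde\gamma_i)-f(\gamma_i^\circ)|\le\tfrac32b .
\end{equation}

Put $u_i=\log(1+\gamma_i^\circ)-\log(1+\gamma_i)$. By (B3), the vector $(u_i)$ is majorized by $(\log(1+\xi_i))$, where $\xi_i\in[-1/2,1/2]$ are the eigenvalues of $E_0$. On this interval $|\log(1+\xi)|\le2|\xi|$ and $|\log(1+\xi)-\xi|\le\xi^2$. With \eqref{eq:huber} we obtain
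\[
|u_i|\le\log2,\qquad\sum_i\phi(u_i)\le4b,\qquad\Big|\sum_iu_i\Big|\le b .
\]
Since $|u_i|\le\phi(u_i)+\eps$, this yields $|\sum_{i>t}u_i|\le5b+\eps t$.

Finally, $f(\gamma)=g(\log(1+\gamma))$ for $g(y)=\min\{e^y-1,1\}$, and $|g'(y)-1|\le2\min\{|y|,1\}$ almost everywhere. Since $\min\{\log(1+\gamma_i),1\}\le f(\gamma_i)$, we get
\[
|f(\gamma_i^\circ)-f(\gamma_i)-u_i|\le2|u_i|\big(f(\gamma_i)+|u_i|\big)\le4\phi(u_i)+2\eps f(\gamma_i).
\]
The right side sums to at most $16b+2\eps n$. Sum over $i>t$ and add \eqref{eq:rankstep}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:noiseless}]
Apply Proposition \ref{prop:gauss} to $U_1,\dots,U_k$ with uniform $\mu$ and $H=\lceil r+\log(k/\delta)\rceil$. Since $e^H\ge k$, condition \eqref{eq:load} holds whenever $\dim_1(A)\le n$. Lemmas \ref{lem:small} and \ref{lem:spectra} give the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:noisy}}

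A column whose noise is not negligible compared with its leverage is treated as a line of its own. The other columns are moved onto their subspaces, and we then show that this move has little effect on $E(\cdot)$. We may assume $Z\ne0$.

\paragraph{Step 1: two events.}
Set
\[
\Lambda=10kr/\delta,\qquad\tau=\Lambda^{-16},\qquad H=\lceil5r+\log(2k/\tau)\rceil\le C(r+\log(k/\delta)).
\]
Let $w_i=\|z_i\|^2/\|Z\|_F^2$, and let $\hat z_i=z_i/\|z_i\|$, or $0$ if $z_i=0$. Form the family consisting of the subspaces $U_\ell$, each with weight $1/(2k)$, and the spans $\R x_i$, with weights $w_i/2$. By Proposition \ref{prop:gauss}, $\Psi$ is an $(\eps,H)$-determinantal embedding of this family with probability at least $1-\delta/2$.

Let $P$ be the orthogonal projector onto $U_1+\dots+U_k$, so that $\rank P\le kr$. For unit vectors $u,v$, the quantity $u^\top Dv$ is an average of $p$ independent centered variables with bounded fourth moment. Thus $\E(u^\top Dv)^4\le C/p^2$ and $\E\|PDv\|^4\le C(kr)^2/p^2$. By Markov's inequality, with probability at least $1-\delta/2$,
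\begin{equation}\label{eq:fourth}
\sum_iw_i\big(\|PD\hat z_i\|^4+(\hat z_i^\top D\hat z_i)^4\big)+\sum_{i,j}w_iw_j(\hat z_i^\top D\hat z_j)^4\le\Lambda^2\eps^4 .
\end{equation}
Assume both events. The rest of the proof is deterministic.

\paragraph{Step 2: removing negligible noise.}
Fix $S$ and $n$ satisfying \eqref{eq:noisecond} with $\lambda=1$, and put $A=X_S$. Then $\sum_i\lev_i(A)\le n\le r$ and $\|Z\|_F^2\le kn$. Define
\[
S_0=\{i\in S:\|z_i\|^2\le\tau\lev_i(A)\}.
\]
Let $Z'$ be $Z_S$ with the columns outside $S_0$ set to zero, and let $A'=A-Z'$. We have $\|Z'\|_F^2\le\tau n\le1/2$, so
\[
I+AA^\top\preceq I+2A'A'^\top+2Z'Z'^\top\preceq2(I+A'A'^\top).
\]
Consequently $\lev_i(A')\le4\lev_i(A)+2\|z_i'\|^2\le5\lev_i(A)$.

For $i\in S_0$, column $i$ of $A'$ is $y_i$, and we assign it to a subspace $U_\ell$ containing it. Each $U_\ell$ receives total leverage at most $5n$. For $i\in S\setminus S_0$, the column is $x_i$, and we assign it to $\R x_i$. Its leverage is at most $5\|z_i\|^2/\tau\le5nkw_i/\tau$. Since $e^H\ge2k/\tau$, condition \eqref{eq:load} holds for $A'$ with $5n\le H$ in place of $n$. By Lemma \ref{lem:small}, $E(A')=E_0+E_1$ is $(1/8,C\eps n)$-small.

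\paragraph{Step 3: restoring the noise.}
Let $G=A^\top A$, $G'=A'^\top A'$, $Q=(I+G)^{-1/2}$ and $L=Q(I+G')^{1/2}$. Then
\begin{equation}\label{eq:restore}
E(A)=LE_0L^\top+F+LE_1L^\top,\qquad F=Q(A^\top DA-A'^\top DA')Q .
\end{equation}
Because $\|Q\|\le1$ and $\|AQ\|\le1$,
\[
\|L^\top L-I\|_F=\|LL^\top-I\|_F=\|Q(G'-G)Q\|_F\le3\|Z'\|_F\le\min\{1,\sqrt n\}.
\]
So $\|L\|^2\le2$, and each singular value of $LE_0L^\top$ is at most twice the corresponding one of $E_0$. Hence $\|LE_0L^\top\|\le1/4$ and $\tr\phi(LE_0L^\top)\le4\tr\phi(E_0)$. By von Neumann's inequality in (B2) and by \eqref{eq:huber},
\[
|\tr(LE_0L^\top)-\tr E_0|\le\sum_i\sigma_i(E_0)\,\sigma_i(L^\top L-I)\le\tr\phi(E_0)+\eps n .
\]

To bound $F$, write
\[
A^\top DA-A'^\top DA'=Y_S^\top PDZ'+Z'^\top DPY_S+J ,
\]
where $J_{ij}=z_i^\top Dz_j$ if $i\in S_0$ or $j\in S_0$, and $J_{ij}=0$ otherwise. We have $\sum_{i\in S_0}\|z_i\|^2\le\tau n$ and $\|z_i\|^2\le knw_i$. H\"older's inequality and \eqref{eq:fourth} therefore give
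\begin{align*}
\|PDZ'\|_F^2&\le(\tau n)^{1/2}\,(kn\Lambda^2\eps^4)^{1/2},\\
\|J\|_F^2&\le(2\tau n\cdot kn)^{1/2}\,(k^2n^2\Lambda^2\eps^4)^{1/2},\\
|\tr J|&\le(\tau n)^{3/4}\,(kn\Lambda^2\eps^4)^{1/4}.
\end{align*}
Also $\|Y_SQ\|_F\le\|AQ\|_F+\|Z\|_F\le2\sqrt{kn}$. Since $\tau^{1/4}=\Lambda^{-4}$ and $\Lambda\ge10k$, each of
\[
\|Y_SQ\|_F\|PDZ'\|_F,\qquad\|J\|_F,\qquad|\tr J|
\]
is at most $\eps n/\Lambda^2$. The first bounds both the Frobenius norm and the absolute trace of $QY_S^\top PDZ'Q$. Moreover $\tr(QJQ)=\tr J-\tr(KJ)$, where $K=I-Q^2$ has $\|K\|_F\le\sqrt r$. Therefore
\[
\|F\|_F+|\tr F|\le(6+\sqrt r)\,\eps n/\Lambda^2\le\eps n/r\le\eps\min\{1,n\}.
\]
In particular $\|F\|\le1/8$ and $\tr\phi(F)\le\|F\|_F^2/\eps\le\eps n$.

By convexity of $\tr\phi$ and \eqref{eq:huber},
\[
\tr\phi(LE_0L^\top+F)\le2\tr\phi(LE_0L^\top)+2\tr\phi(F)\le C\eps n .
\]
Thus \eqref{eq:restore} shows that $E(A)$ is $(1/2,C\eps n)$-small. Lemma \ref{lem:spectra} completes the proof. \qed

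\subsection{Proof of Theorem \ref{thm:main}}

Take an optimal fit of $X$ by $k$ subspaces of dimension at most $3r$, and write $X=Y+Z$ with $\|Z\|_F^2=\OPT_{3r}(X)$. Assume the conclusion of Theorem \ref{thm:noisy} with parameters $3r$ and $\eps/8$. Fix a cluster $S$ with assigned dimension $m\le r$. We treat two cases together:
\begin{align*}
\text{(a)}\quad&A_1=X_S,&&A_2=\Psi X_S,&&t=m,&&t'=(1+\eps)m,&&t_0=t';\\
\text{(b)}\quad&A_1=\Psi X_S,&&A_2=X_S,&&t=(1-\eps)m,&&t'=m,&&t_0=t .
\end{align*}
Put $b=R_{t_0}(X_S)+\|Z\|_F^2/k$. We claim that
\begin{equation}\label{eq:cluster}
R_{t'}(A_1)\le R_t(A_2)+\eps b/2 .
\end{equation}

Suppose $m=0$. If $b=0$ the claim is trivial. Otherwise apply \eqref{eq:spectral} with $t=0$ and $n=b/\lambda$, and let $\lambda\to\infty$.

Suppose $m\ge1$. Let $\sigma=\sigma_{\lceil t'\rceil}(A_1)$ and $\lambda=\sigma^2+b/m$. If $\lambda=0$, then $R_{t'}(A_1)=0$ and we are done. Otherwise
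\[
\lambda\dim_\lambda(X_S)+\|Z\|_F^2/k\le t_0\lambda+b\le3m\lambda ,
\]
so \eqref{eq:noisecond} holds with $n=3m$. Since $\lambda\ge\sigma^2$ and $t'-t=\eps m$,
\[
\eps m\sigma^2+R_{t'}(A_1)\le R_t^\lambda(A_1)\le R_t^\lambda(A_2)+\frac\eps8\lambda\cdot4m\le R_t(A_2)+\frac\eps2(m\sigma^2+b).
\]
This proves \eqref{eq:cluster}.

Now sum over the $k$ clusters. We have $\|Z\|_F^2\le\cost_{(1\pm\eps)\mathbf r}(X,\cS)$. The numbers $b$ therefore add up to at most $2\cost_{(1+\eps)\mathbf r}(X,\cS)$ in case (a), and to at most $2\cost_{(1-\eps)\mathbf r}(X,\cS)$ in case (b). The two cases give the two sides of \eqref{eq:main}. \qed

\subsection{Proof of Corollary \ref{cor:utility}}

Let $Z$ be the residual matrix of an optimal solution of \eqref{eq:objective}. Projecting that solution shows $\OPT_r(\Psi X)\le\|\Psi Z\|_F^2$. If $Z\neq0$, the ratio $\|\Psi Z\|_F^2/\|Z\|_F^2$ is a convex combination of $\chi_p^2/p$ variables. By Jensen's inequality it obeys the Chernoff bound for $\chi^2_p/p$, so it exceeds $1+\eps$ with probability at most $e^{-p\eps^2/8}\le\delta$. Combine this with the left side of \eqref{eq:main}. \qed

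\subsection{Proof of Proposition \ref{prop:tight}}

Fix subspaces $U_1,\dots,U_{k-1}$ of dimension $\lfloor r/2\rfloor\le(1-\eps)r$, and let $X$ list finitely many points of their union. Given a column $x$, make it the $k$th cluster, with dimension $0$. Group the other columns by subspace, with dimension $r$. Then \eqref{eq:main} reads $\|\Psi x\|^2\in(1\pm\eps)\|x\|^2$. Let $X$ increase to a dense subset of the union. It follows that $\Psi$ embeds all $k-1$ subspaces with probability at least $3/4$.

Now draw the subspaces independently and uniformly. By averaging, some fixed $\Psi_0$ embeds all of them with probability at least $3/4$. It therefore fails on a single one with probability at most $\log(4/3)/(k-1)<1/3$. Composing $\Psi_0$ with a uniformly random rotation gives a random map with this failure probability on every fixed subspace of that dimension. Apply (B6). \qed

\subsection{Proof of Proposition \ref{prop:decoder}}

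We may assume $p\le d$. Let $X_0$ be a random instance with $m\le8kr$ rows, and let $X=\Gamma X_0$ for an independent standard Gaussian matrix $\Gamma\in\R^{d\times m}$. Since $d\ge Ckr$, with probability at least $3/4$ the squared singular values of $\Gamma$ are within a factor $2$ of each other. So with probability at least $1/2$, the decoder's output meets the guarantee for $X_0$ with factor $4$. Call this event \emph{success}.

By averaging, fix $\Psi$ and the decoder's randomness. The output is then a function of $\Gamma'X_0$, where $\Gamma'\in\R^{p\times m}$ is standard Gaussian. Given $X_0$, the rows of $\Gamma'X_0$ are independent samples from $\mathcal N(0,G_0)$, where $G_0=X_0^\top X_0$. Suppose each fixed partition succeeds with probability at most $\pi_0$ over $X_0$. Comparing with samples from $\mathcal N(0,I)$, (B5) gives
\begin{equation}\label{eq:fano}
\tfrac12\log(1/\pi_0)\le\log2+\tfrac p2\,\E\big[\tr G_0-N-\log\det G_0\big].
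\end{equation}

\paragraph{The bound $p>r$ in (i).}
Split $kr$ coordinates into $k$ blocks of size $r$. Independently for each column of $X_0$, choose a uniform label in $[k]$ and fill the corresponding block with standard Gaussians. Then $\OPT_r(X_0)=0$.

Suppose $p\le r$, and reveal $\Gamma'$ to the decoder. Each block of $\Gamma'$ has rank $p$, so every label has positive posterior probability for every column. Choose $\theta>0$, independent of $N$, so that a column has some posterior probability below $\theta$ with probability at most $1/(20k)$. With probability at least $0.9$, there are at most $N/(2k)$ such columns. The largest output cluster then contains at least $N/(2k)$ other columns, and their labels are conditionally independent. As $N\to\infty$, it contains $r$ columns of every label with conditional probability tending to one. Its rank is then $kr>2r$, so its cost is positive. This contradicts success with probability $1/2$.

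\paragraph{The bound $p\ge c\log k$ in (i).}
Let $N=8kr$, and draw independent uniform labels $a_i\in[kr]$. Let $X_0=G_0^{1/2}$, where $(G_0)_{ij}=\mathbf 1\{a_i=a_j\}+\frac1{10}\mathbf 1\{i=j\}$. Grouping the labels $r$ at a time shows $\OPT_r(X_0)\le N/10$.

The rank-$2r$ cost of a cluster is at least the number of its points outside its $2r$ most frequent labels. Success therefore requires a list of $2r$ labels for each cluster, such that at least $N/2$ points have their label on their cluster's list. Hence
\[
\pi_0\le\binom{kr}{2r}^k2^N(2/k)^{N/2}\le(32e/k)^{N/4}.
\]
The expectation in \eqref{eq:fano} is at most $3N$, so $p\ge c\log k$ for large $k$. Together with $p>r$, this proves (i).

\paragraph{Part (ii).}
Let $N=kr+1$, let $T\subseteq[N]$ be a uniform subset of size $r+1$, and let $X_0=G_0^{1/2}$ with
\[
G_0=I-\frac{0.9}{r+1}\mathbf 1_T\mathbf 1_T^\top .
\]
Using $T$ as one cluster and splitting the rest into groups of $r$ shows $\OPT_r(X_0)\le0.1$. The largest cluster $S$ of any partition has $|S|\ge r+1$, and its cost is $|S|-r-0.9\,|S\cap T|/(r+1)$. Success forces $|S|=r+1$ and $|S\cap T|\ge(r+1)/2$. Hence
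\[
\pi_0\le2^{r+1}\Big(\frac{r+1}N\Big)^{(r+1)/2}\le(8/k)^{(r+1)/2}.
\]
The expectation in \eqref{eq:fano} is at most $2$, so $p\ge c\,r\log k$ for large $k$. For bounded $k$, use $p>r$. \qed

\section{Conclusion}

The dimension needed to embed $k$ subspaces one at a time is also enough to cluster arbitrary data by $k$ subspaces, once dimensions and costs are both measured with relative error $\eps$. That dimension is $\Theta((r+\log k)/\eps^2)$. The proof controls the distribution of the distortion over directions, because its worst case is unbounded.

Two questions remain. Proposition \ref{prop:gauss} uses Gaussian concentration, and we do not know whether sparse or fast transforms satisfy it at the same dimension. Our argument also uses the spectral form of the squared error, so extending Theorem \ref{thm:main} to higher powers of the distance would need a further idea.

\appendix

\section{Technical proofs on determinantal embeddings}\label{app:det}

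\begin{lem}[Moments on a fixed subspace]\label{lem:moments}
Let $W$ be a fixed subspace of dimension $j\ge1$. Let $\eta\ge1$, $q>0$ and $m_j=j\log(1+4\eta^2j/p)$, and write $\Theta=|\det(I+\zeta D_W)|$.
\begin{enumerate}
\item[(a)] If $\zeta=\ii\eta$ and $q\le cp/\eta^2$, then $\E\Theta^q\le2e^{qm_j}$.
\item[(b)] If $\zeta=(\ii\pm1)\eta$, then $\E\Theta^q\le\exp(qm_j+Cq^2\eta^2j/p)$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $D_W=\Gamma^\top\Gamma/p-I$ for a standard Gaussian $\Gamma\in\R^{p\times j}$. Thus $\E\tr D_W=0$ and $\E\tr D_W^2=j(j+1)/p$. The AM--GM and Jensen inequalities give, in both cases,
\begin{equation}\label{eq:mean}
\E[2\log\Theta]\le j\log\big(\E\|I+\zeta D_W\|_F^2/j\big)=j\log\big(1+|\zeta|^2(j+1)/p\big)\le m_j .
\end{equation}
Let $y_1,\dots,y_j$ be the singular values of $\Gamma/\sqrt p$, including zeros. By (B2), this vector is a $p^{-1/2}$-Lipschitz function of $\Gamma$. For $y\ge0$ put $x(y)=\eta(y^2-1)$, and let $x_a=x(y_a)$. Since $y^2\le1+|x|$, we have $|x'(y)|\le C\eta\sqrt{1+x^2}$.

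(a) The function $\sqrt{\log(1+x^2)}$ has derivative at most $(1+x^2)^{-1/2}$ in absolute value for $x\ne0$, because $\log(1+x^2)\ge x^2/(1+x^2)$. It is therefore $C\eta$-Lipschitz in $y$. So
\[
g=\sqrt{2\log\Theta}=\Big(\sum_a\log(1+x_a^2)\Big)^{1/2}
\]
is $C\eta/\sqrt p$-Lipschitz in $\Gamma$. By \eqref{eq:mean}, $\log\Theta\le(\E g)^2+(g-\E g)^2\le m_j+(g-\E g)^2$. Apply (B1).

(b) Here $\log\Theta=\frac12\sum_a\log(1\pm2x_a+2x_a^2)$, and $1\pm2x+2x^2\ge(1+x^2)/3$. Each summand is thus $C\eta$-Lipschitz in $y_a$, and $\log\Theta$ is $C\eta\sqrt{j/p}$-Lipschitz in $\Gamma$. Apply (B1) and \eqref{eq:mean}.
\end{proof}

We must next take a supremum over spans. A net on the vectors $v_a$ does not suffice, since nearly dependent vectors have an unstable span. We use polynomial interpolation.

\begin{lem}[Suprema over spans]\label{lem:sup}
Suppose $\dim V_h\le H$ for all $h$. Let $q\ge1$ be an integer, and suppose $\E|\det(I+\zeta D_W)|^q\le\omega$ for every fixed $j$-dimensional $W$. Then for every $\mathbf h\in\cH^j$,
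\[
\E M_\zeta(\mathbf h)^q\le\binom{2q+H}{H}^j\omega .
\]
\end{lem}

\begin{proof}
Let $\Omega$ be the set of matrices $v=(v_1,\dots,v_j)$ with independent columns $v_a\in V_{h_a}$. If $W$ is the span of $v\in\Omega$, then
\[
f_\Psi(v):=\det(I+\zeta D_W)^q=\frac{\det\big(v^\top(I+\zeta D)v\big)^q}{\det(v^\top v)^q}.
\]
The denominator does not depend on $\Psi$. The numerator is a polynomial that is homogeneous of degree $2q$ in each $v_a$. So all the functions $f_\Psi$ lie in one nonrandom complex vector space of dimension at most $\binom{2q+H}{H}^j$.

Restrict this space to a finite set $\Omega_0\subseteq\Omega$, and choose a basis $f_1,\dots,f_m$ of the restriction. Choose points $v^1,\dots,v^m\in\Omega_0$ maximizing $|\det(f_a(v^b))_{a,b}|$, that is, Fekete points. By Cramer's rule, every $f$ in the space satisfies $f(v)=\sum_bc_b(v)f(v^b)$ on $\Omega_0$, with $|c_b(v)|\le1$. The points $v^b$ are nonrandom, so
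\[
\E\max_{v\in\Omega_0}|f_\Psi(v)|\le\sum_{b=1}^m\E|f_\Psi(v^b)|\le m\,\omega .
\]
Let $\Omega_0$ increase to a countable dense subset of $\Omega$. Continuity of $f_\Psi$ on $\Omega$ and monotone convergence finish the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gauss}]
Fix a test $(\zeta,s)$. Put $\eta=1/(s\eps)\ge1$ and $q=C_1s^2H$, where $C_1$ is a large integer constant. Let $p\ge C_2H/\eps^2$, with $C_2\ge400$ large in terms of $C_1$. Then
\[
q\eta^2/p\le C_1/C_2,\qquad m_j\le j\log\Big(1+\frac j{100s^2H}\Big).
\]
Recall that $s=1$ in case (b) of Lemma \ref{lem:moments}. In both cases that lemma gives
\[
\E\Theta^q\le2B_s(j)^q\exp\big(-\tfrac12qjs^{-3/2}\big).
\]
We have $qs^{-3/2}=C_1H\sqrt s$ and $\binom{2q+H}H\le(3eC_1s^2)^H$. For large $C_1$, Lemma \ref{lem:sup} yields
\[
\E\Big(\frac{M_\zeta(\mathbf h)}{B_s(j)}\Big)^q\le2\exp\Big(Hj\big[\log(3eC_1s^2)-\tfrac12C_1\sqrt s\big]\Big)\le e^{-20Hj\sqrt s}.
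\]
Now $(x-1)_+\le x^q$ for $x\ge0$. Averaging over $\mathbf h$ and applying Markov's inequality, \eqref{eq:detemb} fails for this test and this $j$ with probability at most $e^{-10Hj\sqrt s}$. There are at most three tests for each dyadic $s$, and $3\sum_s\sum_{j\ge1}e^{-10Hj\sqrt s}\le e^{-H}$.
\end{proof}

\section{Some standard inequalities}\label{app:facts}

\begin{description}
\item[(B1) Gaussian concentration \cite{blm}.] If $g$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\E e^{a(g-\E g)}\le e^{a^2L^2/2}$ for all real $a$. Consequently $\E e^{q(g-\E g)^2}\le2$ when $qL^2\le1/4$.

\item[(B2) Matrix perturbation \cite{bhatia}.] We have $\sum_i(\sigma_i(A)-\sigma_i(B))^2\le\|A-B\|_F^2$ (Mirsky) and $|\tr(AB)|\le\sum_i\sigma_i(A)\sigma_i(B)$ (von Neumann). A symmetric perturbation of rank $m$ changes the number of eigenvalues above any level by at most $m$. If $\phi$ is convex, so is $E\mapsto\tr\phi(E)$ on symmetric matrices.

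\item[(B3) Gel'fand--Naimark theorem {\cite[Sec.~III.4]{bhatia}}.] Let $A,B$ be positive definite, and let $\mathrm{eig}$ list eigenvalues in decreasing order. Then $\log\mathrm{eig}(A^{1/2}BA^{1/2})-\log\mathrm{eig}(A)$ is majorized by $\log\mathrm{eig}(B)$. That is, the two vectors have equal sums, and every convex function has a sum over the first that is no larger than its sum over the second.

\item[(B4) Determinantal processes \cite{kt}.] For $G\succeq0$ and $K=G(I+G)^{-1}$, the numbers $\pi(T)=\det G_{TT}/\det(I+G)$ form a probability distribution. They satisfy $\pi(T)\le\det K_{TT}\le\prod_{i\in T}K_{ii}$ and
\[
\sum_T\pi(T)e^{a|T|}=\det\big(I+(e^a-1)K\big)\le\exp\big((e^a-1)\tr K\big).
\]

\item[(B5) Fano's inequality.] For probability measures $\mathbb P,\mathbb Q$ and an event $\mathcal A$, data processing gives $\mathbb P(\mathcal A)\log(1/\mathbb Q(\mathcal A))\le\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)+\log2$.

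\item[(B6) Oblivious subspace embeddings \cite{nn}.] Let $\eps,\delta\in(0,1/3)$. Suppose that, for each fixed $m$-dimensional subspace, a random $p\times d$ matrix preserves all norms on it within $1\pm\eps$ with probability at least $1-\delta$. Then $p\ge c\min\{d,(m+\log(1/\delta))/\eps^2\}$.
\end{description}

\section*{Table of symbols and notations}

\begin{center}
\begin{tabular}{ll}
\hline
$N,\ d,\ p$ & Number of points, original dimension, compressed dimension\\
$k,\ r$ & Number of clusters, bound on their dimensions\\
$\Psi,\ D$ & Projection and its distortion $\Psi^\top\Psi-I$\\
$R_t,\ R_t^\lambda$ & Residual beyond dimension $t$, and its truncation at level $\lambda$\\
$\dim_\lambda$ & Effective dimension at scale $\lambda$\\
$M_\zeta,\ B_s$ & Largest test determinant and its threshold\\
$\lev_i(A),\ E(A)$ & Ridge leverage score and relative distortion of $A$\\
$\phi$ & Huber function with parameter $\eps$\\
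\hline
\end{tabular}
\end{center}

\end{document}
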